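# Near-Optimal Oracle Complexity of Deterministic Finite-Sum Optimization in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle calls a deterministic algorithm needs to minimize an average of $n$ convex functions on $\mathbb R^d$. Existing tight lower bounds require the dimension to be as large as the total number of calls. They therefore leave open the case of more data points than parameters, where the known upper and lower bounds differ by a factor of up to $\min\{n,d\}$. We close this gap up to logarithmic factors. First, we show that the bounds $\Omega(n/\varepsilon)$ for Lipschitz components and $\Omega(n/\sqrt\varepsilon)$ for smooth components already hold in dimensions $\widetilde O(1/\varepsilon)$ and $\widetilde O(1/\sqrt\varepsilon)$, however large $n$ is. We then show that the complexity is $\widetilde\Theta(nd\log(1/\varepsilon))$ at high accuracy, and $\widetilde\Theta(n\min\{\sqrt\kappa,d\}\log(1/\varepsilon))$ under condition number $\kappa$. Thus cutting-plane and accelerated methods that make a full pass at every iteration are near-optimal among deterministic algorithms. The lower bounds allow proximal queries and place no restriction on how the queries are chosen.

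## 1 Introduction

Empirical risk minimization asks for a minimizer of an average of losses. An algorithm can treat the average as one function and pay for a pass over the data at each step. It can also query different losses at different points and try to save passes. Woodworth and Srebro (2016) proved that deterministic algorithms save nothing in this way, provided that the dimension exceeds the sample size times the number of passes. This proviso excludes every problem with at least as many observations as parameters.

This paper removes the proviso. Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex, and suppose that
$$F(x):=\frac1n\sum_{i=1}^n f_i(x)$$
attains its minimum $F^*$ in the Euclidean unit ball $\mathbb B$. An oracle call $(i,x,\beta)$, with $\beta>0$, returns $f_i(x)$, a subgradient of $f_i$ at $x$, and the proximal point
$$\operatorname*{arg\,min}_{u\in\mathbb B}\Big\{f_i(u)+\frac\beta2\|u-x\|^2\Big\}.$$
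The goal is to output $\widehat x$ with $F(\widehat x)-F^*\le\varepsilon$. Cutting-plane methods use $O(nd\log(1/\varepsilon))$ calls. To our knowledge, no lower bound for unrestricted deterministic algorithms was known to exceed order $(n+d)\log(1/\varepsilon)$. We show that the product $nd$ is the correct order.

The standard adversary builds a chain of directions, each orthogonal to all earlier queries. It runs out of directions after $d$ queries, which can be less than one pass. Our adversary does not use orthogonality. It alternates between two steps:

- **Step (1). Adjustment phase.** When a component is queried, it acquires one nuisance parameter, over which it is minimized. This parameter can cancel every term added later at the queried point.
- **Step (2). Extension phase.** The adversary proposes new directions one at a time. A direction joins the chain if the nuisance parameters cannot make many pairs of components disagree about it cheaply. Otherwise it becomes a penalty on such disagreement.

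Consistency is needed only between pairs of components. After $k$ passes, a typical pair has $O(k)$ nuisance parameters, whatever the value of $n$. A potential argument then shows that $O(k\log d)$ directions suffice. To reach high accuracy, we repeat the construction at smaller and smaller scales.

### 1.1 Related Work

For a single function, Nemirovski and Yudin (1983) established the complexity $\Theta(d\log(1/\varepsilon))$ at high accuracy and the dimension-free rates in high dimension. A recent preprint (arXiv:2612.37288) gives matching bounds for a single function as dimension and accuracy vary together.

For finite sums, Agarwal and Bottou (2015) gave a lower bound for deterministic algorithms in unbounded dimension. The closest work to ours is Woodworth and Srebro (2016). They prove the deterministic bounds $\Omega(n/\varepsilon)$, $\Omega(n/\sqrt\varepsilon)$ and, up to a logarithm, $\Omega(n\sqrt\kappa\log(1/\varepsilon))$. In each case the dimension is of the order of the bound itself. Arjevani and Shamir (2016) and Lan and Zhou (2018) give bounds for restricted families of methods, such as those with oblivious or span-based updates. Dong et al. (2022) improve on the cutting-plane bound when each component depends on few coordinates. They note that their method only matches it for dense components.

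Relative to these results, our bounds have three features.

- **The dimension does not grow with the sample size.** Forcing $\Omega(k)$ passes takes dimension $O(k\log k)$ instead of $O(nk)$.
- **The algorithm is unrestricted.** It may be any deterministic rule, and it may query anywhere in $\mathbb R^d$.
- **All accuracy regimes are covered.** The bounds remain near-tight when the number of passes is much larger than $d$.

We use several ideas from earlier work. Splitting a chain among components appears in Arjevani and Shamir (2015). Giving each new link to the components not queried in the last round is due to Woodworth and Srebro (2016). Our adjusted components are sums of squared recursive residuals in the sense of Brown et al. (1975). The recursion that tracks a pair resembles those of $H^\infty$ filtering (Hassibi et al., 1999), and its potential is a variant of the log-determinant potential of Lai and Wei (1982) and Cohen et al. (2016). Nesting hard instances goes back to Nemirovski and Yudin (1983). Guzmán and Nemirovski (2015) smooth hard instances by infimal convolution.

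### 1.2 Organization

Section 2 recalls the upper bounds and reduces lower bounds to a game. Section 3 constructs a strategy for this game, and Section 4 derives the bounds at moderate accuracy. Section 5 treats high accuracy and states the full characterization. The proofs are in the appendices. All logarithms are natural.

## 2 Oracle Complexity and the Freezing Game

### 2.1 Known Upper Bounds

We consider two families of instances.

- In $\mathcal F_{\rm Lip}$, each $f_i$ is $1$-Lipschitz on $\mathbb B$.
- In $\mathcal F_\kappa$, for $\kappa\in[2,\infty]$, each $f_i$ is $1$-smooth and $1/\kappa$-strongly convex. The value $\kappa=\infty$ gives the smooth convex class.

Let $\mathsf D(\mathcal F)$ be the least number of calls with which a deterministic algorithm reaches accuracy $\varepsilon$ on every instance of $\mathcal F$, for every valid choice of subgradients. Define
$$T(\mathcal F_{\rm Lip}):=\min\Big\{\frac1\varepsilon,\ d\log\frac1\varepsilon\Big\},\qquad T(\mathcal F_\kappa):=\min\Big\{\frac1{\sqrt\varepsilon},\ \sqrt\kappa\log\frac1\varepsilon,\ d\log\frac1\varepsilon\Big\}.$$

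**Proposition 1 (Full-pass methods; known).** *For $\varepsilon\le1/2$ and each of these classes, $\mathsf D(\mathcal F)=O(nT(\mathcal F))$.*

The terms involving $d$ come from the center-of-gravity method (Bubeck, 2015, Theorem 2.1). The other smooth terms come from accelerated gradient descent (Nesterov, 2004). The term $1/\varepsilon$ comes from Woodworth and Srebro (2016, Section 3), and it is the only one that uses proximal points.

### 2.2 The Freezing Game

The game is played between a *builder* and a *player*. Before each move, the builder displays an $n$-tuple of convex functions on $\mathbb R^d$. The player sees the entire tuple and names a pair $(i,u)$. This *freezes* component $i$ at $u$. After the last move, the player announces a point and the builder displays a final tuple.

The builder's play is *legal* if each displayed tuple is pointwise at least the previous one and no frozen value ever changes.

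**Lemma 1 (Simulation).** *Against a legal builder, a deterministic algorithm that makes $N$ calls can be run as a player that makes $2N$ moves. The answers it receives are valid oracle answers for the final tuple.*

The proof is in Appendix A. It applies equally when the proximal point is taken over all of $\mathbb R^d$.

## 3 A Low-Dimensional Resisting Strategy

Fix $n\ge2$, and put
$$b:=\lfloor n/2\rfloor,\qquad K(d):=\Big\lfloor\frac{d}{800(12+3\log d)}\Big\rfloor .$$
For $1\le k\le K(d)$, we describe a strategy for a game of $k-1$ rounds with $b$ moves each. Algorithm 1 summarizes it.

The builder maintains three objects.

- **Rows** $g_1,g_2,\dots\in\mathbb R^d$, shared by all components. Each is either a *chain row* or a *check row*. We write $v(j)$ for the index of the $j$-th chain row.
- **Links** $L_i\subseteq\{1,\dots,k\}$ for each component $i$.
- **Jumps** $(l_s,q_s)\in\mathbb N\times\mathbb R^d$. Each belongs to one component.

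Given $x\in\mathbb R^d$ and real coefficients $\alpha=(\alpha_s)$ for the jumps of component $i$, define the *readings*
$$y_l:=\Big\langle g_l,\ x+\sum_{s:\,l_s<l}\alpha_sq_s\Big\rangle,\qquad y_{v(0)}:=1 .$$
Using the rows and links created so far, set
$$r_i(x)^2:=\min_\alpha\Big\{\sum_{j\in L_i}\big(y_{v(j)}-y_{v(j-1)}\big)^2+\sum_{l\text{ check}}y_l^2\Big\},\qquad r_i\ge 0. \tag{1}$$
The displayed functions are
$$\varphi_i(x):=\frac{r_i(2\sqrt k\,x)}{6\sqrt k}.$$

### 3.1 Step (1): Adjustment Phase

Suppose that the player names $(i,u)$ when $l$ rows exist. The builder takes a minimizer $\alpha$ in (1) at $x=2\sqrt k\,u$ and gives component $i$ the new jump
$$(l,q),\qquad q:=x+\sum_s\alpha_sq_s , \tag{2}$$
where the sum runs over the existing jumps of that component. With coefficient $-1$, the new jump makes all later readings from $x$ equal to zero.

### 3.2 Step (2): Extension Phase

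Jumps allow two components to obtain different readings from the same $x$, which could break the chain. We measure this freedom for each of the $n^2$ ordered pairs $\pi=(i,i')$.

For coefficients $\alpha$ on the jumps belonging to $i$ or $i'$, let $w_l:=\sum_{s:\,l_s<l}\alpha_sq_s$ and
$$R_\pi(\alpha):=\sum_{l\text{ check}}\langle g_l,w_l\rangle^2-\sum_{\substack{l\text{ chain,}\\ \text{safe for }\pi}}\langle g_l,w_l\rangle^2 .$$
Let $V_\pi$ be the span of the vectors $q_s$ of these jumps. For $w\in V_\pi$, define
$$J_\pi(w):=\min\Big\{R_\pi(\alpha):\ \sum_s\alpha_sq_s=w\Big\}.$$
A new row $g$ is *safe for* $\pi$ if, just before it is added,
$$\langle g,w\rangle^2\le J_\pi(w)\qquad\text{for all }w\in V_\pi .$$
This label is never revised. By induction, $R_\pi\ge0$ at all times. Hence $J_\pi$ is a positive semidefinite quadratic form, and we identify it with a symmetric operator on $V_\pi$.

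Put $\tau:=2^{-14}d^{-3}$. For each pair with $V_\pi\ne\{0\}$, choose a unit eigenvector $z_\pi$ for the smallest eigenvalue of $J_\pi$. Call $g$ *generic* if $\langle g,z_\pi\rangle^2<\tau$ for at most $n^2/64$ pairs. Let $e_l$ denote the $l$-th standard basis vector.

> **Algorithm 1. The builder's strategy.**
>
> For $j=1,\dots,k$:
>
> 1. Choose the next row $g_l$ to be a generic vector with $\|g_l-e_l\|_\infty\le1/(2d)$.
> 2. If $g_l$ is unsafe for more than $n^2/32$ pairs, make it a check row and return to line 1. Otherwise make it the $j$-th chain row.
> 3. Add $j$ to $L_i$ for every $i$ not named in round $j-1$. For $j=1$, add it to every $L_i$.
> 4. If $j<k$, play round $j$: receive $b$ moves, and create the jump (2) after each.

## 4 Theoretical Results at Moderate Accuracy

The following theorem is our main technical result.

**Theorem 1 (Guarantee of the strategy).** *Let $n\ge2$ and $1\le k\le K(d)$. Against any player, Algorithm 1 is well defined, uses fewer than $d$ rows, and is legal. Moreover:*

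*(i) every displayed function has the form $\varphi_i(x)=\|A_ix-c_i\|$ with $\|A_i\|\le1$;*

*(ii) the final functions have a common zero $x^\circ\in\mathbb B$;*

*(iii) if a point $\widehat x$ has been frozen in all $n$ components, the final functions satisfy*
$$\frac1n\sum_{i=1}^n\varphi_i(\widehat x)\ge\gamma_k:=\frac1{480k}.$$

The proof is in Appendix B. Freezing an algorithm's output in every component takes at most three rounds, so we obtain the following lower bounds.

**Theorem 2 (Lower bounds in low dimension).** *Let $n\ge2$ and $8\le k\le K(d)$. Consider any deterministic algorithm that makes at most $nk/12$ calls.*

*(a) On some instance of $\mathcal F_{\rm Lip}$, its error is at least $\gamma_k$.*

*(b) For every $\kappa\in[4/\gamma_k^2,\infty]$, its error is at least $\gamma_k^2/8$ on some instance of $\mathcal F_\kappa$ with quadratic components.*

The proof is in Appendix C. Together with Proposition 1, the theorem gives, for small $\varepsilon$ and an absolute constant $C$,
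$$\mathsf D(\mathcal F_{\rm Lip})=\Theta\Big(\frac n\varepsilon\Big)\ \text{ if }d\ge\frac C\varepsilon\log\frac1\varepsilon,\qquad \mathsf D(\mathcal F_\infty)=\Theta\Big(\frac n{\sqrt\varepsilon}\Big)\ \text{ if }d\ge\frac C{\sqrt\varepsilon}\log\frac1\varepsilon .$$
The cutting-plane bound shows that these conditions on $d$ cannot be weakened by more than a factor $O(\log^2(1/\varepsilon))$.

For least squares, part (b) with $k=K(d)$ shows that accuracy $d^{-2}$ requires $\Omega(nd/\log d)$ calls when $d$ is large. By comparison, $n(d+1)$ calls suffice to learn every component exactly. Determinism is essential here, since randomized accelerated methods reach the same accuracy with $O(n\log d+\sqrt n\,d)$ calls (Woodworth and Srebro, 2016, Table 1).

## 5 High Accuracy

### 5.1 Lower Bound

A chain in $\mathbb R^d$ has at most $d$ links. To force more passes, we locate a minimizer that is far from all past queries and insert a smaller copy of the problem around it. One Moreau envelope, applied to the whole nested construction, keeps the condition number independent of the number of scales.

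**Theorem 3 (Lower bound at high accuracy).** *There is an absolute constant $C_1$ with the following property. Let $n\ge2$, $8\le k\le K(d)$ and $\kappa\ge2(2400k)^2$, and let $S\ge1$ be an integer. Every deterministic algorithm that makes at most $Snk/12$ calls has error at least $(nk)^{-C_1S}$ on some instance of $\mathcal F_{\rm Lip}\cap\mathcal F_\kappa$.*

The proof is in Appendix D.

### 5.2 Summary

Combining the upper and lower bounds gives the characterization.

**Corollary 1 (Deterministic oracle complexity).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $d\ge C$, $\kappa\in[C,\infty]$, $0<\varepsilon\le c$ and $\mathcal F\in\{\mathcal F_{\rm Lip},\mathcal F_\kappa\}$,*
$$\frac{c\,n\,T(\mathcal F)}{\log d\,\log(nd)}\ \le\ \mathsf D(\mathcal F)\ \le\ C\,n\,T(\mathcal F).$$

The proof is in Appendix E. The remaining factor depends on neither $\varepsilon$ nor $\kappa$.

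If the oracle returns only values and subgradients, all our lower bounds still hold. They remain near-tight for $\mathcal F_\kappa$, and for $\mathcal F_{\rm Lip}$ whenever $d\log(1/\varepsilon)\le1/\varepsilon$.

## 6 Conclusion

We determined the deterministic oracle complexity of Lipschitz, smooth, and smooth strongly convex finite sums, up to a factor $\log d\,\log(nd)$. Querying different components at different points saves a deterministic algorithm at most this factor, even when the sample is much larger than the dimension. The proof lets each component adjust for its own past queries and enforces agreement only between pairs.

We do not know whether the logarithmic factors can be removed. Our lower bounds do not apply to randomized algorithms.

---

# Appendix

## A Preliminaries

### A.1 Proof of Lemma 1

Answer the call $(i,x,\beta)$ from the displayed function $f_i$, and let $p$ be the proximal point. Use one move to freeze component $i$ at $x$ and one to freeze it at $p$. If the display changes between the two moves, compute each part of the answer from the function displayed at the corresponding move.

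Let $f_i'$ be the final function. It is at least the function used for either part, and it agrees with that function at the frozen point. A subgradient $g$ returned at $x$ therefore satisfies
$$f_i'(u)\ge f_i(u)\ge f_i'(x)+\langle g,u-x\rangle\qquad\text{for all }u .$$
Likewise, the proximal objective has not decreased anywhere and is unchanged at $p$. So $p$ is still its unique minimizer. ∎

### A.2 A Spectral Potential

Define
$$\omega(\lambda):=\log\frac{\lambda+9}{\lambda+\tau},\qquad \omega_0:=\omega(0)\le12+3\log d .$$
The function $\omega$ is positive and decreasing on $[0,\infty)$. For a positive semidefinite operator $J$ on a subspace $V\subseteq\mathbb R^d$, with eigenvalues $\lambda_1(J)\le\lambda_2(J)\le\cdots$, let $\Psi(J):=\sum_r\omega(\lambda_r(J))$.

**Lemma 2.** *Let $J$ and $J'$ be positive semidefinite forms on $V$ and $V'$. Suppose that they agree on a subspace $H\subseteq V\cap V'$ with $\dim H\ge\dim V'-1$. Then $\Psi(J')\le\Psi(J)+\omega_0$.*

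*Proof.* For $r\le\dim V'-1$, Cauchy interlacing gives $\lambda_{r+1}(J')\ge\lambda_r(J|_H)\ge\lambda_r(J)$. The remaining term of $\Psi(J')$ is at most $\omega_0$. ∎

**Lemma 3.** *Let $\|g\|\le3/2$, and let $\bar g$ be the projection of $g$ on $V$. Then $\Psi(J+\bar g\bar g^\top)\le\Psi(J)$. The decrease is at least $1/6$ if both of the following hold:*

*(a) $\langle g,w\rangle^2>J(w)$ for some $w\in V$;*

*(b) $\langle g,z\rangle^2\ge\tau$ for a unit eigenvector $z$ with eigenvalue $\lambda_1(J)$.*

*Proof.* By the matrix determinant lemma, the decrease equals
$$\log\frac{1+\bar g^\top(J+\tau I)^{-1}\bar g}{1+\bar g^\top(J+9I)^{-1}\bar g}\ \ge\ 0 .$$
The denominator is at most $5/4$.

If $\lambda_1(J)\le\tau$, then (b) gives $\bar g^\top(J+\tau I)^{-1}\bar g\ge1/2$. If $\lambda_1(J)>\tau$, then $J+\tau I\preceq2J$, and (a) says that $\bar g^\top J^{-1}\bar g>1$. The same inequality follows. In either case the decrease is at least $\log(6/5)>1/6$. ∎

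## B Proof of Theorem 1

### Step 1: Generic rows exist

Let $l\le d$, and draw $g$ uniformly from the cube $\|g-e_l\|_\infty\le1/(2d)$. A unit vector $z$ has a coordinate of absolute value at least $d^{-1/2}$. Conditioning on the other coordinates of $g$ shows that $\langle g,z\rangle$ has density at most $d^{3/2}$. Hence
$$\mathbb P\big(\langle g,z\rangle^2<\tau\big)\le2\sqrt\tau\,d^{3/2}=\frac1{64}.$$
Averaging over pairs shows that some point of the cube is generic. Every point of the cube has norm at most $3/2$.

### Step 2: Fewer than $d$ rows are used

Let $\bar\Psi:=n^{-2}\sum_\pi\Psi(J_\pi)$. It starts at zero and is always nonnegative. We examine the three events that can change it.

*A new jump with vector $q$.* This affects at most $2n$ pairs. Consider one of them. If $q\notin V_\pi$, the new form agrees with the old one on $V_\pi$. If $q\in V_\pi$, the new form is $w\mapsto\min_t J_\pi(w-tq)$, which agrees with the old one on $\{w\in V_\pi:w^\top J_\pi q=0\}$. Lemma 2 applies in both cases. A round has at most $n/2$ moves, so it raises $\bar\Psi$ by at most $\omega_0$.

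*A chain row $g$.* For a safe pair, $J_\pi$ becomes $J_\pi-\bar g\bar g^\top$. For an unsafe pair, it is unchanged. By Lemma 2, $\bar\Psi$ rises by at most $\omega_0$.

*A check row $g$.* Every $J_\pi$ becomes $J_\pi+\bar g\bar g^\top$. The row is generic and is unsafe for more than $n^2/32$ pairs. Thus at least $n^2/64$ pairs satisfy both conditions of Lemma 3, and $\bar\Psi$ falls by at least $1/384$.

The total increase is at most $2k\omega_0$, so there are at most $768k\omega_0$ check rows. As long as at most $d$ rows have been drawn, their number is therefore at most $769k\omega_0$. This is less than $d$ because $k\le K(d)$. Consequently the algorithm never runs out of rows, and it terminates.

### Step 3: The play is legal

Fix a time at which $l$ rows exist. Jumps created afterwards do not affect the first $l$ readings, and terms added afterwards to (1) are nonnegative. So each $r_i$ is nondecreasing in time.

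Now consider a move $(i,u)$ in round $j$, at which time $l=v(j)$. Extend the minimizer used in (2) by giving coefficient $-1$ to the new jump and $0$ to all later jumps. The first $l$ readings are unchanged, and all later readings are zero.

Every later check term therefore vanishes, as does every link with index at least $j+2$. Link $j+1$ is not in $L_i$, by line 3 of Algorithm 1. Hence the frozen value never changes. These coefficients also remain optimal for the final function.

### Step 4: Parts (i) and (ii)

Let $G$ be the matrix of the $m<d$ rows present at some time. It differs from $[I_m\ \ 0]$ by a matrix of Frobenius norm at most $1/2$. Its singular values therefore lie in $[1/2,3/2]$.

The vector of readings has the form $y=Gx+M_i\alpha$. The objective in (1) has the form $\|D_iy-h_i\|^2$, where $D_i$ takes differences of consecutive chain coordinates and selects the check coordinates. In particular, $\|D_i\|\le2$. Minimizing over $\alpha$ gives
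$$r_i(x)=\|\Pi_i(D_iGx-h_i)\|$$
for an orthogonal projection $\Pi_i$. Since $\|\Pi_iD_iG\|\le3$, the scaling in the definition of $\varphi_i$ gives (i).

At the end, choose $x$ such that $Gx$ equals $1$ on the $k$ chain rows and $0$ on the check rows. This can be done with $\|x\|\le2\sqrt k$. Taking $\alpha=0$ shows that $r_i(x)=0$ for all $i$, which proves (ii).

### Step 5: Part (iii)

Put $\varrho_i:=r_i(2\sqrt k\,\widehat x)$ and $\bar\varrho:=n^{-1}\sum_i\varrho_i$. For each $i$, take the optimal coefficients constructed in Step 3 for the move $(i,\widehat x)$. Let $y^i$ be the resulting readings, and put $\xi^i_j:=y^i_{v(j)}$. All moves precede the last chain row, so
$$\xi_0^i=1,\qquad\xi_k^i=0 .$$

For $1\le j\le k$, define
$$U_j(i):=|\xi_j^i-\xi_{j-1}^i|\,\mathbf 1[j\in L_i],\qquad W_j(i,i'):=|\xi_j^i-\xi_j^{i'}|\,\mathbf 1[g_{v(j)}\text{ is safe for }(i,i')],$$
and let $W_0:=0$. By (1), $\sum_jU_j(i)^2\le\varrho_i^2$.

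The readings $y^i$ and $y^{i'}$ start from the same point. Their difference therefore has the form $\langle g_l,w_l\rangle$ that appears in $R_{(i,i')}$. Since this form is nonnegative,
$$\sum_jW_j(i,i')^2\le\sum_{l\text{ check}}(y_l^i-y_l^{i'})^2\le(\varrho_i+\varrho_{i'})^2 . \tag{3}$$

Let $m_j$ be a median of $\xi_j^1,\dots,\xi_j^n$, so that $m_0=1$ and $m_k=0$. Draw $i,i',i''$ independently and uniformly. With probability at least $1/8$,
$$j\in L_i,\qquad\xi_{j-1}^{i'}\ge m_{j-1},\qquad\xi_j^{i''}\le m_j .$$
Chain row $j$ is unsafe for $(i,i'')$ with probability at most $1/32$. For $j\ge2$, the same bound holds for chain row $j-1$ and the pair $(i,i')$. For $j=1$, all the values $\xi_0^i$ coincide. Thus, with probability at least $1/16$,
$$m_{j-1}-m_j\le\xi_{j-1}^{i'}-\xi_j^{i''}\le W_{j-1}(i,i')+U_j(i)+W_j(i,i'').$$

The right side is always nonnegative, so its expectation is at least $(m_{j-1}-m_j)/16$. We sum over $j$ and apply the Cauchy–Schwarz inequality and (3):
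$$\frac1{16}\le\sqrt k\,(2\bar\varrho+\bar\varrho+2\bar\varrho).$$
Hence $\bar\varrho\ge1/(80\sqrt k)$. Dividing by $6\sqrt k$ proves (iii). ∎

## C Proof of Theorem 2

For (a), the builder displays $f_i=\varphi_i$. For (b), it displays
$$f_i(x)=\frac14\varphi_i(x)^2+\frac1{2\kappa}\|x\|^2 .$$
Both are increasing transformations of $\varphi_i(x)$, so both plays are legal.

Since $k\ge8$ and $b\ge n/3$, we have $(k-4)b\ge nk/6$. By Lemma 1, the algorithm can be run within the first $k-4$ rounds. We use the last three rounds to freeze its output $\widehat x$ in every component. Unused moves are made arbitrarily.

In case (a), Theorem 1 gives an instance of $\mathcal F_{\rm Lip}$ with $F^*=0$ and $F(\widehat x)\ge\gamma_k$.

In case (b), the components are quadratic, $1$-smooth and $1/\kappa$-strongly convex. We have $F(x^\circ)\le1/(2\kappa)$ and $F(x)\ge\|x\|^2/(2\kappa)$, so $F$ has a minimizer in $\mathbb B$. Jensen's inequality gives
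$$F(\widehat x)-F^*\ge\frac{\gamma_k^2}4-\frac1{2\kappa}\ge\frac{\gamma_k^2}8 .\qquad∎$$

## D Proof of Theorem 3

Set
$$Q:=(k-4)b,\qquad a:=\frac{\gamma_k}5,\qquad\mu:=a^2,\qquad\delta:=\frac a{12Q},\qquad\rho:=\frac{\mu\delta^2}{500}.$$
For a convex function $\phi$, define its Moreau envelope by
$$\mathcal M\phi(x):=\min_p\Big\{\phi(p)+\frac12\|x-p\|^2\Big\},$$
and write $P_\phi(x)$ for the minimizer. We use the following standard facts. The envelope is convex and $1$-smooth, with gradient $x-P_\phi(x)$. If $\phi$ is $L$-Lipschitz, then $\|x-P_\phi(x)\|\le L$ and $\phi-L^2/2\le\mathcal M\phi\le\phi$.

For a tuple $\phi=(\phi_i)$, let
$$F_\phi(x):=\frac1n\sum_i\mathcal M\phi_i(x)+\frac\mu2\|x\|^2 ,$$
and let $x_\phi$ be its minimizer.

**Lemma 4.** *For every $S\ge0$, the builder has a legal strategy for the game with $SQ$ moves whose final tuple $\phi$ satisfies:*

*(a) each $\phi_i$ is $1$-Lipschitz and $|\phi_i(0)|\le1$;*

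*(b) $\|x_\phi\|\le3$ and $\|x_\phi-\widehat x\|\ge\rho^S$, where $\widehat x$ is the announced point.*

*Proof.* We use induction on $S$. For $S=0$, take $\phi_i(p)=\pm\mu\langle e_1,p\rangle$ with a common sign. Then $x_\phi=\mp e_1$, and one of these two points is at distance at least $1$ from $\widehat x$. Now let $S\ge1$.

### Step 1: The first scale

For the first $Q$ moves, the builder runs Algorithm 1 and displays
$$\phi_i(p):=a\sqrt{a^2+\varphi_i(p)^2}+\mu\sqrt{1+\|p\|^2}. \tag{4}$$
By Theorem 1, these functions are convex, $2$-smooth and $2a$-Lipschitz. They also satisfy $\phi_i\ge2\mu$, and $\phi_i(0)\le3a$ because $\varphi_i(0)\le1$.

Let $\phi^0$ be the last tuple displayed, and put $x^0:=x_{\phi^0}$. The builder privately finishes Algorithm 1, using the remaining $3b\ge n$ moves to freeze $x^0$ in every component. Let $\phi^1$ be the tuple (4) at the end.

For $t\in[0,1]$, put $\phi^t:=(1-t)\phi^0+t\phi^1$ and $x^t:=x_{\phi^t}$. Each $\phi^t$ is a legal continuation of the actual play and has the properties just listed. By strong convexity, $x^t$ is continuous in $t$.

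At the common zero $x^\circ$,
$$F_{\phi^t}(x^\circ)\le\mu+\sqrt2\mu+\mu/2<3\mu .$$
Since $F_{\phi^t}(x)\ge2\mu+\mu\|x\|^2/2$, it follows that $\|x^t\|\le2$. On the other hand, Theorem 1(iii) gives
$$F_{\phi^1}(x^0)\ge a\gamma_k+\mu-2a^2=4\mu .$$
Thus $x^0$ is at least $\mu$-suboptimal for the $2$-smooth function $F_{\phi^1}$. Therefore $\|x^1-x^0\|\ge\sqrt\mu=a$.

### Step 2: A center far from the frozen points

For each of the $Q$ actual moves $(i,u)$, consider the point $u+\nabla\phi_i^0(u)$. The distance $\|x^t-x^0\|$ takes every value in $[0,a]$. Being within $a/(4Q)$ of one of the $Q$ points confines this distance to an interval of length $a/(2Q)$. So for some $t$, the point $\bar x:=x^t$ is at distance at least $a/(4Q)$ from all of them.

From now on write $\phi_i:=\phi_i^t$, and define
$$p_i:=P_{\phi_i}(\bar x),\qquad s_i:=\nabla\phi_i(p_i)=\bar x-p_i,\qquad\ell_i(p):=\phi_i(p_i)+\langle s_i,p-p_i\rangle .$$
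Then $\|p_i\|\le3$, and optimality of $\bar x$ gives
$$\frac1n\sum_is_i+\mu\bar x=0 . \tag{5}$$

At a frozen point $u$ of component $i$, the functions $\phi_i\ge\phi_i^0$ touch, so their gradients agree. The map $p\mapsto p+\nabla\phi_i(p)$ is $3$-Lipschitz and sends $p_i$ to $\bar x$. Hence
$$\|u-p_i\|\ge\delta\qquad\text{for each of the first }Q\text{ moves }(i,u). \tag{6}$$

### Step 3: Inserting the remaining scales

The builder now starts an inner game with the strategy for $S-1$. When that strategy displays $\widetilde\phi$, the builder displays $\phi_i^+:=\max\{\phi_i,\psi_i\}$, where
$$\psi_i(p):=\ell_i(p)+\rho+\rho^2\,\widetilde\phi_i\Big(\frac{p-p_i}\rho\Big).$$
A move $(i,u)$ is passed to the inner game as $(i,(u-p_i)/\rho)$. The announced point is passed as $(\widehat x-\bar x)/\rho$.

These displays are nondecreasing, and they preserve the values frozen during the inner game. For the first $Q$ moves, it suffices to check the final $\psi_i$, which is the largest.

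On $\{\|p\|\le4\}$, the Hessian of $\sqrt{1+\|p\|^2}$ is at least $17^{-3/2}I\succeq I/71$. So $\phi_i-\ell_i\ge\mu\delta^2/142$ on the sphere of radius $\delta$ around $p_i$. If $r:=\|p-p_i\|\ge\delta$, convexity then gives
$$\phi_i(p)-\ell_i(p)\ge\frac{\mu\delta r}{142}.$$
Property (a) for $\widetilde\phi$ gives
$$\psi_i(p)-\ell_i(p)\le\rho+\rho^2+\rho r\le\frac{3\rho r}\delta=\frac{3\mu\delta r}{500}<\frac{\mu\delta r}{142}.$$
By (6), the first $Q$ frozen values are unchanged. The play is therefore legal.

The final $\phi_i^+$ is $(2a+\rho)$-Lipschitz and satisfies $0\le\phi_i^+(0)\le3a+5\rho$. This proves (a).

### Step 4: Locating the minimizer

Substitute $x=\bar x+\rho z$ and $p=p_i+\rho w$ in the definition of $\mathcal M\psi_i$. Since $x-p=s_i+\rho(z-w)$, the terms $\langle s_i,w\rangle$ cancel. We obtain
$$\mathcal M\psi_i(\bar x+\rho z)=\text{const}+\rho\langle s_i,z\rangle+\rho^2\mathcal M\widetilde\phi_i(z),\qquad P_{\psi_i}(\bar x+\rho z)=p_i+\rho P_{\widetilde\phi_i}(z).$$
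By (5),
$$F_\psi(\bar x+\rho z)=\text{const}+\rho^2F_{\widetilde\phi}(z).$$
Hence $x_\psi=\bar x+\rho x_{\widetilde\phi}$.

The point $P_{\psi_i}(x_\psi)$ is within $4\rho$ of $p_i$. At this point,
$$\phi_i-\ell_i\le16\rho^2\le\rho-5\rho^2\le\psi_i-\ell_i ,$$
so $\phi_i^+=\psi_i$ there. Consequently $F_{\phi^+}\ge F_\psi$ everywhere, with equality at $x_\psi$. It follows that $x_{\phi^+}=\bar x+\rho x_{\widetilde\phi}$.

This point has norm at most $2+3\rho\le3$. By induction, its distance from $\widehat x$ is at least $\rho\cdot\rho^{S-1}$. This proves (b) and the lemma. ∎

### Conclusion

The builder follows Lemma 4 and displays
$$f_i(x):=\frac1{18}\Big(\mathcal M\phi_i(3x)+\frac\mu2\|3x\|^2\Big).$$
A move $(i,x)$ is passed on as $(i,P_{\phi_i}(3x))$. Freezing $\phi_i$ at that point freezes $f_i$ at $x$, so this play is legal. The output $\widehat x$ is passed on as $3\widehat x$. Since $SQ\ge Snk/6$, Lemma 1 covers all the calls.

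The final components are $1$-smooth, $\mu/2$-strongly convex, and $1$-Lipschitz on $\mathbb B$. Their average is minimized at $x_\phi/3\in\mathbb B$. As $2/\mu=2(2400k)^2\le\kappa$, the instance belongs to $\mathcal F_{\rm Lip}\cap\mathcal F_\kappa$. Strong convexity gives
$$F(\widehat x)-F^*\ge\frac\mu{36}\rho^{2S}.$$
Both $1/\mu$ and $1/\rho$ are bounded by fixed polynomials in $nk$, and $nk\ge16$. The right side is therefore at least $(nk)^{-C_1S}$ for an absolute constant $C_1$. ∎

## E Proof of Corollary 1

The upper bound is Proposition 1.

For $\mathcal F_{\rm Lip}$, let $k$ be the largest integer with $k\le K(d)$ and $\gamma_k>\varepsilon$. For $\mathcal F_\kappa$, let $k$ be the largest integer with $k\le K(d)$, $\gamma_k^2/8>\varepsilon$ and $2(2400k)^2\le\kappa$. For suitable $c$ and $C$, we have $k\ge8$. In the two cases, respectively,
$$k\asymp\min\Big\{\frac1\varepsilon,\frac d{\log d}\Big\},\qquad k\asymp\min\Big\{\frac1{\sqrt\varepsilon},\sqrt\kappa,\frac d{\log d}\Big\}.$$

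Theorem 2 gives $\mathsf D(\mathcal F)\ge nk/12$. Let $S\ge0$ be the largest integer with $(nd)^{-C_1S}>\varepsilon$. If $S\ge1$, Theorem 3 gives $\mathsf D(\mathcal F)\ge Snk/12$. Since $S+1\ge\log(1/\varepsilon)/(C_1\log(nd))$, we conclude that
$$\mathsf D(\mathcal F)\ge\frac{nk}{24}\max\Big\{1,\ \frac{\log(1/\varepsilon)}{C_1\log(nd)}\Big\}.$$

If the minimum describing $k$ is attained by the term involving $\varepsilon$, the first entry of the maximum gives the claim. Otherwise the second entry does. ∎
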